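# The Price of a Leak: Continuous Masks and Feature Tails in Instance-Wise Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hide&Seek explains a prediction by mixing each feature with a random replacement and reporting the features whose mixing weight, or mask, exceeds one half. The replacement is meant to stop the selector from passing the label to the predictor. We ask how much continuous mask a selector needs in order to pass the label anyway. For i.i.d. features in high dimension, the answer is exactly $\kappa=e^{-\sigma^2}$, where $\sigma^2$ measures the weight of the feature tails. The price is $1$ for Gaussian tails, strictly between $0$ and $1$ for lognormal tails, and $0$ for power tails. It does not depend on how many features matter. We then study the Hide&Seek loss, whose penalty per feature falls with the dimension $d$. With Gaussian features, its minimizers recover up to order $\log d/\log\log d$ relevant features, and no more. With power tails, they predict almost optimally while reporting no feature, whatever the label.

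## 1 Introduction and Context

Instance-wise feature selection explains each prediction by naming the features behind it. A common design trains two networks together: a *selector* masks the input, and a *predictor* sees only the result. The explanation is useful if the predictor draws its information from the named features. If the selector computes the answer and passes it on in code, predictions stay accurate and the explanation becomes arbitrary. This failure is called information leakage.

Hide&Seek (Ellinson et al., 2026) changes this design in two ways. It draws replacement values from the feature distribution, and it replaces only a proportion of each feature. Its authors argue against leakage for binary masks, and support the continuous version by experiment. We determine what the continuous version allows. Our features are independent, so marginal and conditional replacement coincide, and the continuous mask is the only departure from their idealized method.

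**Related Work.** L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019) replace unselected features by a constant. Jethani et al. (2021) showed that one selected feature can then encode a class label. Ellinson et al. (2026) derived an achievable rate at which such methods omit a switch feature. Oosterhuis et al. (2024) and Puli et al. (2024) formalize the absence of leakage for discrete selections, and Senetaire et al. (2023) find experimentally that random imputation reduces it. Interpolation with noise also appears in Schulz et al. (2020), under an information penalty. Recovery guarantees for continuous weights exist when the weights are the same for every instance (Jana et al., 2021; Ruan et al., 2025), in which case they cannot carry a label. We know of no earlier bound on leakage through instance-dependent continuous mixing.

**Leakage Through a Continuous Mask.** A binary mask can only keep or discard a value. A continuous mask can also *move* it. Consider a loan model with many irrelevant transaction amounts, most of them near 10. The selector finds one equal to 1,000,000. To signal "approve", it applies the mask 0.01, and the predictor receives 10,000 plus ordinary noise. To signal "reject", it applies 0.02. Replacement values rarely fall near 10,000 or 20,000, so the signal is clear. The penalty is tiny, and no mask reaches the reporting threshold.

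This scheme needs an extreme value that remains unusual after it has been shrunk. The tail of the distribution determines how much shrinking is possible.

**Contributions.** We make three contributions, summarized in Table 1.

(1) We find the exact mask mass needed to transmit an arbitrary label, and the shape of every optimal mask (Theorem 3.1).

(2) For Gaussian features, we bound the rate at which any accurate selector can miss an important feature. The bound contains a factor $\log\log d$, which we show is necessary (Theorem 3.2).

(3) We deduce the order of the recovery threshold of the Hide&Seek loss for Gaussian features, and its complete failure for power tails (Corollary 3.3).

**Table 1.** The effect of the feature tails. Here $G$ is standard Gaussian.

| Features | Price $\kappa$ | Minimizers of the Hide&Seek loss |
|---|---|---|
| Gaussian | $1$ | recover up to order $\log d/\log\log d$ features |
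| $\sinh(\sigma G)$ (lognormal tails) | $e^{-\sigma^2}$ | not determined here |
| Student's $t$ | $0$ | report no feature |

Section 2 defines the model and Section 3 states the results. Appendix A constructs the leaks. Appendices B and C prove the matching lower bounds.

## 2 Problem Formulation

Let $X=(X_1,\dots,X_d)$ have i.i.d. coordinates with law $\mu$. Let $Y\in\{0,1\}$ and $\eta(x)=P(Y=1\mid X=x)$.

**Selection Mechanism.** A *pair* consists of Borel maps $m:\mathbb R^d\to[0,1]^d$ and $q:\mathbb R^d\to[0,1]$. The predictor $q$ receives
$$Z=m(X)\odot X+(1-m(X))\odot\hat X,$$
where $\hat X\sim\mu^d$ is independent of $(X,Y)$. Feature $j$ is *reported* if $m_j(X)>1/2$.

**Feature Distribution.** We assume that $\mu$ has an even, positive, $C^1$ density $f$ that is nonincreasing on $[0,\infty)$. We also assume that $\alpha(x)=-xf'(x)/f(x)$ grows at most polynomially, and that
$$\lim_{x\to\infty}\frac{\alpha(x)}{\log x}=\frac1{\sigma^2}\qquad\text{for some }\sigma^2\in[0,\infty].$$
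The *critical mask* is
$$\kappa=e^{-\sigma^2}.$$
Gaussian and logistic laws have $\sigma^2=0$. The law of $\sinh(\sigma G)$ has parameter $\sigma^2$. Every Student law has $\sigma^2=\infty$.

### 2.1 Optimization

Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. The *excess loss* and *mask mass* of a pair are
$$\mathcal E=\mathbb E\,\mathrm{kl}\big(\eta(X)\,\|\,q(Z)\big),\qquad k=\mathbb E\|m(X)\|_1.$$
Let $V_d(\rho)$ be the infimum of $\mathcal E+\rho k$ over all pairs. Up to an additive constant, the Hide&Seek loss is the case $\rho=\lambda/d$. A sequence of pairs is *near-minimizing* if its objective is at most $(1+o(1))V_d(\rho)$.

## 3 Main Results

### 3.1 The Price of a Leak

One prediction can be sent for free, by using the zero mask. The next theorem says that every other prediction costs $\kappa$.

**Theorem 3.1.** *Fix $\eta$ depending only on $x_1,\dots,x_r$, and let $a=\max_cP(\eta(X)=c)$.*

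*(i) There are pairs, one for each $d\ge r$, with $\mathcal E\to0$ and $k\to\kappa(1-a)$.*

*(ii) Every sequence of pairs with $\mathcal E\to0$, in any dimensions, has $\liminf k\ge\kappa(1-a)$.*

*(iii) Suppose $\mathcal E\to0$ and $k\to\kappa(1-a)$. Then $\mathbb E[\|m\|_1-\|m\|_\infty]\to0$, and $\|m\|_\infty$ converges in law to $\kappa$ times a Bernoulli$(1-a)$ variable. If $\kappa<1$, then also $\mathbb Em_j\to0$ for all $j\le r$.*

*Consequently,*
$$\lim_{\rho\to0}\ \lim_{d\to\infty}\frac{V_d(\rho)}{\rho}=e^{-\sigma^2}(1-a).$$

By (i) and (ii), part (iii) applies to all near-minimizers when $\rho\to0$ slowly enough as $d\to\infty$. With probability tending to one, they report at most one feature. If $\sigma^2>\log2$, they report none. For Gaussian features, the price equals that of the one-feature code of Jethani et al. (2021) under constant ablation.

### 3.2 Gaussian Features

A leak occasionally delivers the wrong label, so very high accuracy can still force an honest selection. Let $X^{(j)}$ be $X$ with its $j$th coordinate redrawn independently. Define
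$$\Delta_j=\mathbb E\Big[\,|\eta(X)-\eta(X^{(j)})|\,(1-m_j(X))^2\Big].$$
This measures how much of feature $j$ is hidden on the instances where it matters.

**Theorem 3.2.** *Let $\mu=\mathcal N(0,1)$. There are absolute constants $C$ and $d_0$ such that the following hold for every $\eta$.*

*(i) In every dimension, every pair with $\mathcal E\le\varepsilon\le e^{-4}$ satisfies*
$$\max_j\Delta_j\le C\,\frac{1+k\log\log(d/\varepsilon)}{\log(1/\varepsilon)}.$$

*(ii) If $d\ge d_0$ and $d^{-2}\le\varepsilon\le1/2$, some pair has $\mathcal E\le\varepsilon$ and*
$$\|m\|_1\le1+C\,\frac{\log(1/\varepsilon)}{\log\log d},$$
*with $m_j(x)=0$ unless $x_j>\sqrt{\log d}$.*

The pair in (ii) hides any given feature on almost all instances. The two parts therefore match up to constants in the range of (ii).

### 3.3 Minimizers of the Hide&Seek Loss

**Corollary 3.3.** *Fix $\lambda>0$, and let $\rho=\lambda/d$ and $r_*=\log d/\log\log d$. Take any label functions $\eta_d$ and any near-minimizing pairs as $d\to\infty$.*

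*(a) For Gaussian features, the expected number of reported features is $O(r_*)$. If $\eta_d$ depends on $r\ge1$ features, then $\max_j\Delta_j=O(r/r_*)$.*

*(b) For Gaussian features, let $Y=\mathbf 1\{X_1\cdots X_r>0\}$. If $r/r_*\to0$, the true positive rate tends to $1$ and the false discovery rate tends to $0$. If $r/r_*\to\infty$, the true positive rate tends to $0$.*

*(c) Suppose $f(x)\asymp x^{-\beta-1}$ as $x\to\infty$, with $\beta>0$. Then $\mathcal E=o(1/d)$, and the probability that any feature is reported is $O(d^{-c})$ for some $c>0$.*

As an example, take the Syn4 benchmark of Ellinson et al. (2026) and append a growing number of noise features. The switch feature $X_{11}$ affects $\eta$ at almost every instance. By (a), the switch accuracy of the minimizers tends to 100% for Gaussian features, which agrees with their experiments. By (c), it tends to 0% if the features follow a Student law with any fixed number of degrees of freedom.

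## 4 Conclusion

A continuous mask lets the selector place an extreme feature value at a chosen location. The cheapest reliable leak costs $e^{-\sigma^2}$ units of mask. Standardizing the features does not change this price, because mixing commutes with affine maps. A quantile transform does change it: independent continuous features can be made Gaussian before mixing, and Theorem 3.2(i) then applies.

These results concern the population loss over unrestricted functions. They do not show that gradient descent finds a leak, and the Gaussian construction needs extremely large $d$. We have not determined the constant in the Gaussian threshold, or the threshold under $\rho=\lambda/d$ for intermediate tails.

## Impact Statement

An accurate model with a sparse mask may give a meaningless explanation. This risk deserves particular attention for heavy-tailed data, such as financial records.

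## A Constructing a Leak

Since $\log(f(x)/f(Mx))=-\int_{Mx}^x\alpha(u)\,du/u$, every fixed $M\in(0,1)$ satisfies
$$\frac{\log\big(f(x)/f(Mx)\big)}{\log x}\longrightarrow-\frac{\log(1/M)}{\sigma^2}\qquad(x\to\infty).\tag{1}$$
The limit is above $-1$ for $M>\kappa$, below $-1$ for $M<\kappa$, and below $-3$ for $M<\kappa^3$.

A *$(b,M,\gamma)$-link* on $n$ features consists of an encoder and a decoder for the symbols $0,\dots,b$. Given a symbol and $x\in\mathbb R^n$, the encoder chooses a mask with at most one nonzero entry, of size at most $M$. Symbol $0$ receives the zero mask. We require a set of *good* inputs, of probability at least $1-\gamma$, on which each symbol is decoded from $Z$ with probability at least $1-\gamma$.

Our links use pulse-position modulation, the standard device for communication at low cost (Verdú, 1990).

**Lemma A.1.** *Let $B>0$, $0<s<v<w\le\infty$ and $h=(1-s/w)B$. If $s+2bh\le v$, there is a link that masks only values in $[v,w]$, with*
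$$M=\frac{s+2bh}{v},\qquad \gamma=\max\Big\{e^{-n\mu[v,w]},\ P(|X_1|\ge B)+2nbhf(s)\Big\}.$$

*Proof.* Divide $[s,s+2bh]$ into $b$ windows of length $2h$, with centres $c_i$. Call $x$ good if some $x_j\in[v,w]$. This fails with probability at most $e^{-n\mu[v,w]}$, and in that case we use the zero mask.

To send $i\ge1$, take the first such $j$ and set $m_j=c_i/x_j$. Then $Z_j=c_i+(1-m_j)\hat X_j$ lies in window $i$ whenever $|\hat X_j|<B$. The probability that some coordinate with mask zero lands in a window is at most $2nbhf(s)$. Decode $i$ if window $i$ is the only occupied window, and decode $0$ otherwise. $\square$

We use three choices of parameters. In the first two, $b$ and $\gamma<1/2$ are given, and $B$ satisfies $P(|X_1|\ge B)\le\gamma/2$.

**Link 1: any $M\in(\kappa,1)$.** Choose $\kappa<M_2<M_1<M$. Put $v=s/M_1$, $w=\infty$ and $n=\lceil\log(1/\gamma)/\mu[v,\infty)\rceil$. By (1),
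$$\frac{\mu[v,\infty)}{f(s)}\ge\Big(\frac s{M_2}-\frac s{M_1}\Big)\frac{f(s/M_2)}{f(s)}\to\infty\qquad(s\to\infty).$$
Hence $nf(s)\to0$, and a large $s$ gives a $(b,M,\gamma)$-link.

**Link 2: $M=1$.** Put $\omega=2\log(1/\gamma)/(nf(s))$, $v=s+\omega$ and $w=s+2\omega$. Suppose that
$$s\ge16bB\gamma^{-1}\log(1/\gamma),\qquad f(s+2\omega)\ge f(s)/2.\tag{2}$$
Since $h\le2\omega B/s$, we have $2bh\le\omega$ and $2nbhf(s)\le\gamma/2$. Also $n\mu[v,w]\ge\log(1/\gamma)$. This gives a $(b,1,\gamma)$-link. Condition (2) holds if we take $s$ large and then $n$ large.

For Gaussian features and large $d$, condition (2) also holds with
$$n\ge d^{2/3},\qquad s=\sqrt{\log d},\qquad B=1/\gamma=s^{1/4},\qquad b=\lfloor s^{1/4}\rfloor,\tag{3}$$
because $f(s)\asymp d^{-1/2}$ and so $s\omega\to0$.

**Link 3: power tails.** Let $f(x)\asymp x^{-\beta-1}$, and fix $1/(\beta+1)<e_1<e_2<1/\beta$. Take $s=n^{e_1}$, $v=n^{e_2}$, $w=\infty$ and $b=B=\lceil n^c\rceil$ with $c>0$ small. Then
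$$n\mu[v,\infty)\asymp n^{1-\beta e_2},\qquad nbhf(s)\asymp n^{1+2c-(\beta+1)e_1}.$$
For some $c'>0$ and all large $n$, we obtain a link with $b\ge n^{c'}$ and $M,\gamma\le n^{-c'}$.

To transmit $\eta(x)$, round it to the nearest level $q_i=(i-\frac12)/N$, $1\le i\le N$. Correct decoding has excess loss at most $(\eta-q_i)^2/(q_i(1-q_i))\le1/N$. Any level has excess loss at most $\log(2N)$.

*Proof of Theorem 3.1(i).* Let $P(\eta(X)=c_0)=a$. Send symbol $0$ when $\eta(x)=c_0$, and otherwise send the index of the rounded value. The predictor outputs the decoded level, reading $0$ as the level nearest $c_0$. An $(N,M,\gamma)$-link gives
$$\mathcal E\le1/N+2\gamma\log(2N),\qquad k\le M(1-a).$$
For large $d$, Links 1 and 2 allow any $N$ and $\gamma$, with $M$ arbitrarily close to $\kappa$. A diagonal choice gives $\mathcal E\to0$ and $\limsup k\le\kappa(1-a)$. Part (ii), proved in Appendix B, gives convergence of $k$. $\square$

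**Lemma A.2.** *Suppose each of $p$ disjoint blocks of features carries a $(b,M,\gamma)$-link, and $N\le(\sqrt b/2)^p$. Then every $\eta$ has a pair with*
$$\|m\|_1\le pM,\qquad \mathcal E\le1/N+2(2\gamma^{1/8})^p\log(2N).$$

*Proof.* A Hamming ball of radius $p/2$ in $\{1,\dots,b\}^p$ has at most $2^pb^{p/2}$ points. The greedy Gilbert–Varshamov construction therefore gives $N$ words at mutual distance at least $p/2$. Send the word assigned to the rounded value, one letter per block, and decode to the nearest word.

An error requires at least $p/8$ bad blocks, or at least $p/8$ decoding failures among the good blocks. Blocks are bad independently. Given $X$, decoding failures are independent. Each of the two events thus has probability at most $2^p\gamma^{p/8}$. $\square$

*Proof of Theorem 3.2(ii).* Under (3), both $\sqrt b/2$ and $1/(2\gamma^{1/8})$ exceed $(\log d)^c$ for an absolute $c>0$ and large $d$. Apply Lemma A.2 with $N=\lceil2/\varepsilon\rceil$ and $p=\lceil C\log(1/\varepsilon)/\log\log d\rceil$. Each block has $\lfloor d/p\rfloor\ge d^{2/3}$ features. $\square$

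## B Masks Below the Critical Value

Let $K_m(x,\cdot)$ be the law of $mx+(1-m)\hat X_1$. For $m<1$, its density is
$$K_m(x,z)=\frac{f(u)}{1-m},\qquad\text{where }z=mx+(1-m)u.$$
In any dimension, write $T_mF(x)=\mathbb EF(m\odot x+(1-m)\odot\hat X)$ for bounded Borel $F$. This is continuous in $m$ once the set of entries equal to $1$ is fixed. The extrema below can therefore be taken over countably many masks, and near-optimal masks can be chosen measurably.

The first lemma follows the tensorization argument for infimum-convolution inequalities (Maurey, 1991; Gozlan et al., 2017).

**Lemma B.1.** *Let $\nu$ be a law on $\mathbb R$, let $\bar m:\mathbb R\to[0,1]$ be Borel, and let $L>0$. Suppose that every bounded $h$ with $\int h\,d\mu=0$ satisfies*
$$\int\sup_{0<m\le\bar m(x)}\frac{T_mh(x)^2}{e^{Lm}-1}\,\nu(dx)\le\int h^2d\mu,\tag{4}$$
*where an empty supremum is zero. Then every bounded $H\ge0$ on $\mathbb R^n$ satisfies*
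$$\int\sup_{m:\,m_j\le\bar m(x_j)}e^{-L\|m\|_1}\,T_mH(x)^2\,\nu^n(dx)\le\int H^2d\mu^n.$$

*Proof.* For $n=1$, write $H=c+h$ with $c=\int H\,d\mu$. For $m>0$, Cauchy–Schwarz gives
$$e^{-Lm}(c+T_mh)^2\le c^2+\frac{(T_mh)^2}{e^{Lm}-1}.$$
At $m=0$ the left side equals $c^2$. Now apply (4).

For general $n$, let $Q_jH=\sup_{m_j\le\bar m(x_j)}e^{-Lm_j/2}T_{m_j}H$ act on coordinate $j$. A supremum of averages is at most the average of the supremum, so the integrand is at most $(Q_1\cdots Q_nH)^2$. Apply the case $n=1$ to each coordinate in turn. $\square$

Define
$$\Gamma_M(x)=\sup_{0<m\le M}\frac{\chi^2(K_m(x,\cdot)\,\|\,\mu)}{m}.$$
For $h$ of mean zero and $m\le M$, Cauchy–Schwarz gives
$$T_mh(x)^2\le m\,\Gamma_M(x)\int h^2d\mu.\tag{5}$$

**Lemma B.2.** *If $0<M<\kappa$, then $\int\Gamma_M\,d\mu<\infty$.*

*Proof.* Since $\kappa>0$, we have $\alpha(x)\to\infty$, so $\mu$ has all moments. For $m\le M$, $\delta\in(0,1)$ and $z=mx+(1-m)u$,
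$$\frac{f(x)f(u)}{f(z)}\le\psi_{M,\delta}(x):=f(x)+f(\delta x)+\frac{f(0)f(x)}{f((M+\delta)x)}.\tag{6}$$
The three terms cover three cases:

- If $|u|\ge|x|$, then $|z|\le|u|$.
- If $\delta|x|\le|u|\le|x|$, then $|z|\le|x|$ and $f(u)\le f(\delta x)$.
- If $|u|\le\delta|x|$, then $|z|\le(M+\delta)|x|$.

Choose $M_0\in(0,M]$ and $\delta$ with $M+\delta<\kappa$ and $M_0+\delta<\kappa^3$. By (1), both $\psi_{M,\delta}$ and $(1+x^2)\psi_{M_0,\delta}$ are Lebesgue integrable.

For $M_0\le m\le M$, (6) gives
$$\chi^2(K_m(x,\cdot)\|\mu)\le\frac1{1-m}\int\frac{f(u)^2}{f(z)}\,du\le\frac{\psi_{M,\delta}(x)}{(1-M)f(x)}.$$
For $m\le M_0$, we use
$$\partial_mK_m(x,z)=\frac{K_m(x,z)}{1-m}\Big(1+(u-x)\frac{f'(u)}{f(u)}\Big).$$
The polynomial bound on $f'/f$, the moments of $\mu$ and (6) give
$$\int\frac{(\partial_mK_m(x,z))^2}{f(z)}\,dz\le C(1+x^2)\frac{\psi_{M_0,\delta}(x)}{f(x)}.$$
Since $K_0(x,\cdot)=f$, Minkowski's inequality bounds $\chi^2(K_m(x,\cdot)\|\mu)$ by $m^2$ times the right side. In both ranges, dividing by $m$ leaves a $\mu$-integrable bound that is uniform in $m$. $\square$

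Fix $0<M<\kappa$, $M\le M'<1$ and $k_0<\infty$. Given $\tau$, call a mask *quiet at $x$* if
$$\|m\|_1\le k_0,\qquad m_j\le M\ \text{ when }|x_j|>\tau,\qquad m_j\le M'\ \text{ when }|x_j|\le\tau.$$

**Proposition B.3.** *Let $\delta\in(0,1)$. For every large enough $\tau$ there is $c>0$, independent of $d$, with the following property. If $\mu^d(A)\ge1/2$, then for all $x$ outside a set of probability $\delta$, every quiet mask satisfies $T_m\mathbf 1_A(x)\ge c$.*

*Proof.* First consider masks on the extreme coordinates. Let $\bar m(x)=M\mathbf 1\{|x|>\tau\}$ and $L=\int_{|x|>\tau}\Gamma_M\,d\mu$. By (5), condition (4) holds with $\nu=\mu$. By Lemma B.2, $L\to0$ as $\tau\to\infty$.

Let $S(x)\ge0$ be the supremum of $\mu^d(A)-T_m\mathbf 1_A(x)$ over masks with $m_j\le\bar m(x_j)$ and $\|m\|_1\le k_0$. Apply Lemma B.1 to $H=1+s(\mu^d(A)-\mathbf 1_A)$ with $s=\delta/4$. This gives
$$1+2s\,\mathbb ES\le e^{Lk_0}(1+s^2).$$
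For large $\tau$ we get $\mathbb ES\le\delta/4$, and hence $P(S>1/4)\le\delta$.

Now let $S(x)\le1/4$, and let $m$ be quiet. Obtain $m'$ by setting to zero the entries with $|x_j|\le\tau$. Then $T_{m'}\mathbf 1_A(x)\ge1/4$. For each such entry, $u-z=m_j(z-x_j)/(1-m_j)$, so
$$\log\frac{f(z)}{K_{m_j}(x_j,z)}\le\log f(z)-\log f(u)\le Cm_j(1+|z|)^C,$$
where $C$ depends only on $f$, $\tau$ and $M'$. Integrate against $\mu$ and sum over $j$. The output laws under $m'$ and $m$ then satisfy $\mathrm{KL}(P_{m'}\|P_m)\le C'k_0$. Data processing gives
$$\tfrac14\log\frac1{T_m\mathbf 1_A(x)}\le C'k_0+\log2.\qquad\square$$

*Proof of Theorem 3.1(ii) and (iii).* Both parts are immediate if $\kappa=0$, so let $\kappa>0$. Let $q_0$ be a median of $q(\hat X)$. Apply Proposition B.3 to $\{q\le q_0\}$ and to $\{q\ge q_0\}$. Outside a set of instances of probability $2\delta$, a quiet mask gives $|q(Z)-\eta(x)|\ge|q_0-\eta(x)|$ with probability at least $c$. By Pinsker's inequality, for each $\xi>0$,
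$$P(m(X)\text{ is quiet})\le\sup_{c_0}P(|\eta(X)-c_0|\le\xi)+2\delta+\frac{\mathcal E}{2c\xi^2}.$$
The supremum tends to $a$ as $\xi\to0$. Thus $\mathcal E\to0$ implies
$$\limsup P(m(X)\text{ is quiet})\le a+2\delta.\tag{7}$$

For (ii), pass to a subsequence on which $k$ tends to its lower limit, which we may assume is finite. By Markov's inequality,
$$P(\|m\|_\infty\le M)\le P(m(X)\text{ is quiet})+k/k_0.$$
Since $k_0$ and $\delta$ are arbitrary, $\limsup P(\|m\|_\infty\le M)\le a$ for every $M<\kappa$. Every limit law of $\|m\|_\infty$ therefore gives mass at least $1-a$ to $[\kappa,1]$. This proves (ii).

Under the hypothesis of (iii), such a limit law also has mean at most $\kappa(1-a)$. It must put mass $1-a$ at $\kappa$ and mass $a$ at $0$. Comparing means gives $\mathbb E[\|m\|_1-\|m\|_\infty]\to0$.

Suppose also that $\kappa<1$. Take $0<\xi<M<\kappa<M'<1$ and $k_0=1$. With probability tending to one, $\|m\|_1\le M'$ and $\|m\|_1-\|m\|_\infty\le\xi$. On this event, if $m_j>\xi$ and $|X_j|\le\tau$, then all other entries are at most $\xi$ and the mask is quiet. The mask is also quiet on the disjoint event $\{\|m\|_1\le\xi\}$, whose probability tends to $a$. By (7),
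$$\limsup P(m_j>\xi)\le2\delta+P(|X_j|>\tau).$$
The right side can be made arbitrarily small, so $\mathbb Em_j\to0$.

Finally, $V_d(\rho)$ is nonincreasing in $d$, and its limit is at most $\rho\kappa(1-a)$ by (i). Pairs whose objective is within $\rho^2$ of this limit have $\mathcal E\to0$ as $\rho\to0$. Part (ii) then gives the stated double limit. $\square$

## C Unrestricted Masks on Gaussian Features

In this appendix $\mu=\mathcal N(0,1)$, $\ell\ge2$, and $C$ denotes absolute constants. For $L\ge1$, define
$$\mathcal TF(x)=\inf_m e^{L\|m\|_1}T_mF(x).$$
If $F$ takes values in $[e^{-\ell},1]$, so does $\mathcal TF$. The infimum can be restricted to $\|m\|_1\le\ell$, because larger masks do worse than the zero mask.

We will take $F$ to be an error indicator, truncated below at $e^{-\ell}$. Then $\mathcal TF(x)$ is small when the selector can cheaply avoid that error at $x$. The main step, Proposition C.4, limits its ability to do this for two opposite labels.

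### C.1 One Coordinate

For $m<1$, let $R(z)=K_m(x,z)/f(z)$, so that $R(z)\ge e^{(z^2-u^2)/2}$. Substituting $u=z+\frac m{1-m}(z-x)$ gives
$$-\log R(z)\le m(5z^2+3x^2)\qquad(m\le1/2).\tag{8}$$

**Lemma C.1.** *For $F:\mathbb R\to[e^{-\ell},1]$, $m\in[0,1]$ and $x\in\mathbb R$,*
$$\mathrm{TV}(K_m(x,\cdot),\mu)\le m(5+3x^2),\tag{9}$$
$$\log T_0F\le\log T_mF(x)+m(25\ell+3x^2),\tag{10}$$
$$\log T_0F\le\tfrac15(1-m)^2\log T_mF(x)+1+x^2.\tag{11}$$

*Proof.* Bounds (9) and (10) are trivial for $m>1/2$. For $m\le1/2$, (9) follows from (8) and $(1-R)_+\le(-\log R)_+$.

For (10), let $\pi$ be the probability law $F\mu/T_0F$. Then $\mathbb E_\pi e^{z^2/4}\le\sqrt2e^\ell$, so $\mathbb E_\pi z^2\le5\ell$. Apply Jensen's inequality and (8) to $T_mF(x)/T_0F=\mathbb E_\pi R$.

Bound (11) is trivial for $m=1$. Otherwise let $p=1+4/(1-m)^2\le5/(1-m)^2$. Since $u^2\le2(z^2+x^2)/(1-m)^2$, we have $R^{-1/(p-1)}\le e^{(z^2+x^2)/4}$. Hölder's inequality and $F\le1$ give
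$$T_0F\le T_mF(x)^{1/p}\,\big(\sqrt2e^{x^2/4}\big)^{1-1/p}.\qquad\square$$

**Lemma C.2.** *The function $\Gamma_{1/2}$ lies in $L^2(\mu)$. For $t\ge1$ and bounded $h$,*
$$\int_{|x|\le t}\ \sup_{1/2\le m\le1}T_mh(x)^2\,d\mu\le Ct^2\int h^2d\mu.$$

*Proof.* With $v=1-m$, Gaussian integration gives
$$1+\chi^2(K_m(x,\cdot)\|\mu)=\frac{1}{v\sqrt{2-v^2}}\exp\Big(\frac{m^2x^2}{2-v^2}\Big).$$
On $[0,1/2]$, the derivative in $m$ is at most $C(1+x^2)e^{x^2/7}$. This bounds $\Gamma_{1/2}$ and lies in $L^2(\mu)$.

For the second claim, put $g=|h|\sqrt f$. Since $z^2\le x^2+u^2$, we have $\sqrt{f(x)/f(z)}\le e^{u^2/4}$. Substituting $y=u-x$ gives, for $|x|\le t$,
$$\sqrt{f(x)}\,|T_mh(x)|\le\int g\big(x+(1-m)y\big)\,e^{-(|y|-t)_+^2/4}\,dy.$$
The weight is even, is nonincreasing in $|y|$, and has integral at most $Ct$. The right side is therefore at most $Ct$ times the Hardy–Littlewood maximal function of $g$ at $x$. For $m=1$ this holds almost everywhere. The maximal operator is bounded on $L^2(\mathbb R)$ (Stein, 1970), which proves the claim. $\square$

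Masks near $1$ average over arbitrarily short intervals, so $\mathcal T$ resembles the minimal operator (Cruz-Uribe et al., 1997). The covering step in the next proof is the one used for Solyanik estimates (Solyanik, 1993; Hagelstein and Parissis, 2013).

**Lemma C.3.** *Let $\tau\ge1$ satisfy $\mu(|x|>\tau)\le1/(4\ell)$, and let $\mu_0$ be $\mu$ conditioned on $[-\tau,\tau]$. If $L\ge C(\tau^2+\log\ell)$ for a large enough $C$, then every $F:\mathbb R\to[e^{-\ell},1]$ satisfies*
$$\int\log\mathcal TF\,d\mu_0\ge\int\log F\,d\mu.$$

*Proof.* The conclusion is unchanged by rescaling $F$. Rescale so that
$$\inf\{e^{Lm}T_mF(x):m\le1/2,\ |x|\le\tau\}=1.\tag{12}$$
The infimum was at most $1$ before rescaling, so we still have $F\ge e^{-\ell}$.

*Small masks.* All $v,w>0$ satisfy
$$\max(\log v,-2)\le vw-1+\max(-\log w,-1).$$
Take $v=F(z)$ and $w=e^{Lm}R(z)$, with $m\le1/2$ and $|x|\le\tau$. Using (8) and $\max(my,-1)\le m\max(y,-1)$, we obtain
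$$\int\max(\log F,-2)\,d\mu\le e^{Lm}T_mF(x)-1+m\int\max(5z^2+3\tau^2-L,-1)\,d\mu(z).$$
The last integral is negative when $C$ is large. By (12),
$$\int\max(\log F,-2)\,d\mu\le0.\tag{13}$$

*Large masks.* Let $1/2<m<1$ and $|x|\le\tau$. Let $I$ be the open interval with centre $x$ and radius $1-m$. For $z\in I$, both $|z|$ and $|u|$ are at most $\tau+1$. Hence
$$K_m(x,\cdot)\ge\frac{2f(\tau+1)^2}{f(0)}\,\mu(\cdot\mid I).$$
Fix $s\in(0,1]$, and put $s'=se^{-3}/(8\ell)$. Let $\Omega$ be the union of all open intervals on which the $\mu$-average of $F$ is below $s'$.

If $|x|\le\tau$ and $\mathcal TF(x)<s$, then by (12) some $m>1/2$ has $T_mF(x)<se^{-L/2}$. By the last display and the choice of $L$, such an $x$ lies in
$$\Omega'=\Omega\cup\{F\le se^{-3}\},$$
where the second set accounts for $m=1$.

Each compact subset of $\Omega$ is covered by finitely many of the intervals, and a minimal subcover has overlap at most two. Hence $\int_\Omega F\,d\mu\le2s'\mu(\Omega)$. Markov's inequality gives
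$$\mu(\Omega')\le\mu(F\le se^{-3})+\frac{\mu(\Omega')}{4\ell}.$$
It follows that
$$\mu_0(\mathcal TF<s)\le\Big(1-\frac1{4\ell}\Big)^{-2}\mu(F\le se^{-3})\le\Big(1+\frac1\ell\Big)\mu(F\le se^{-3}).$$
Integrate against $ds/s$ on $(0,1)$, and use $-\log F\le\ell$:
$$\int(-\log\mathcal TF)_+\,d\mu_0\le\Big(1+\frac1\ell\Big)\int(-\log F-3)_+\,d\mu\le\int(-\log F-2)_+\,d\mu.$$
The last integrand equals $\max(\log F,-2)-\log F$. By (13), its integral is at most $-\int\log F\,d\mu$. $\square$

### C.2 Two Labels

**Proposition C.4.** *Let $L=C_0\log(\ell+\log d)$, with $C_0$ a large absolute constant. If $F_0,F_1:\mathbb R^d\to[e^{-\ell},1]$ satisfy $F_0F_1\ge e^{-\ell}$, then*
$$\mathbb E\log\mathcal TF_0(X)+\mathbb E\log\mathcal TF_1(X)\ge-\ell-C.$$

Lemma C.3 will remove the masks on ordinary coordinates. On extreme coordinates, we superpose the signals for the two labels. The predictor must be wrong about one of them.

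*Proof.* Put $t^2=2\log(d\ell)$ and $\theta=(t\ell)^{-2}$, and define $\tau$ by $\mu(|x|>\tau)=\theta^2$. Then
$$P(\|X\|_\infty>t)\le1/\ell,\qquad \theta^2\le1/(4\ell),\qquad 1\le\tau^2\le4\log(1/\theta).$$
In particular, Lemma C.3 applies.

Form a random set $J$ as follows. Include every $j$ with $|X_j|>\tau$, and include each other $j$ independently with probability $\theta/(1+\theta)$. Then $P(j\in J)=\theta$. Given $J$, the coordinates of $X$ are independent. Those outside $J$ have law $\mu_0$. Those in $J$ have a law $\nu$ that equals $\mu/\theta$ on $\{|x|>\tau\}$.

Call $j\in J$ *live* if $\tau<|x_j|\le t$. This has $\nu$-probability at most $\theta$. Call a mask *admissible* if it vanishes on the coordinates of $J$ that are not live. Let $\mathcal T^J$ be $\mathcal T$ restricted to admissible masks.

*Step 1: restrict to admissible masks.* Let $F$ be $F_0$ or $F_1$. Choose $m(X)$ with $\|m\|_1\le\ell$ that attains $\mathcal TF(X)$ within a factor $e$.

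If $\|X\|_\infty\le t$, set its inadmissible entries to zero. Given $X$, each entry is affected with probability at most $\theta$. Applying (10) one coordinate at a time, the expected increase in $\log T_mF$ is at most $(25\ell+3t^2)\theta\ell\le28$. If $\|X\|_\infty>t$, use the zero mask, which increases the logarithm by at most $\ell$. Therefore
$$\mathbb E\log\mathcal TF(X)\ge\mathbb E\log\mathcal T^JF(X)-30.\tag{14}$$

*Step 2: remove the masks outside $J$.* Condition on $J$. For $y\in\{0,1\}$ and $w\in\mathbb R^{J^c}$, let
$$G_y(x_J,w)=\inf_{m_J\text{ admissible}}e^{L\|m_J\|_1}\,T_{m_J}[F_y(\cdot,w)](x_J).$$
Let $\mathcal T_j$ denote $\mathcal T$ acting on coordinate $j$ alone. Moving infima inside averages gives $\mathcal T^JF_y\ge\big(\prod_{j\notin J}\mathcal T_j\big)G_y$. All intermediate functions take values in $[e^{-\ell},1]$. Applying Lemma C.3 to each $j\notin J$ gives
$$\mathbb E[\log\mathcal T^JF_y(X)\mid J]\ge\iint\log G_y\;d\nu^J\,d\mu^{J^c}.\tag{15}$$

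*Step 3: superpose the two signals.* Fix $J$ and $w$, and drop $w$ from the notation. Condition (4) holds for $\nu$ and $\bar m(x)=\mathbf 1\{\tau<|x|\le t\}$. To see this, split the supremum at $m=1/2$. By (5), Cauchy–Schwarz and Lemma C.2, the left side of (4) is at most
$$\frac1\theta\left(\frac{\theta\,\|\Gamma_{1/2}\|_{L^2(\mu)}}{L}+\frac{Ct^2}{e^{L/2}-1}\right)\int h^2d\mu.$$
The factor is at most $1$ when $C_0$ is large.

Let $X^0,X^1$ be independent with law $\nu^J$, and let $\Lambda^0,\Lambda^1$ be their live sets. Choose admissible masks $m^y=m^y(X^y)$ with $\|m^y\|_1\le\ell$ that attain $G_y(X^y)$ within a factor $e$. Given $X^0$ and $X^1$, let $W^y$ have independent coordinates with
$$W^y_j\sim\begin{cases}K_{m^y_j}(X^y_j,\cdot),&j\in\Lambda^y,\\[2pt] K_{m^{1-y}_j}(X^{1-y}_j,\cdot),&j\in J\setminus\Lambda^y.\end{cases}$$

Condition on $X^0$. Average $F_0$ over the coordinates in $\Lambda^0$, using the laws $K_{m^0_j}(X^0_j,\cdot)$. Write the result as $H^2$, where $H>0$ is a function on $\mathbb R^{J\setminus\Lambda^0}$. Since $m^0$ vanishes outside $\Lambda^0$, the $\mu$-integral of $H^2$ is $T_{m^0}F_0(X^0)$. Lemma B.1, applied on $J\setminus\Lambda^0$, gives
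$$T_{m^0}F_0(X^0)\ge\mathbb E\big[e^{-L\|m^1\|_1}\,T_{m^1}H(X^1)^2\ \big|\ X^0\big].$$
Take logarithms and apply Jensen's inequality to each average:
$$\mathbb E\log T_{m^0}F_0(X^0)+L\,\mathbb E\|m^1\|_1\ge\mathbb E\log F_0(W^0).$$
The same holds with the labels exchanged. Adding the two inequalities gives
$$\sum_y\mathbb E\log G_y(X^y)\ge\mathbb E\log F_0(W^0)+\mathbb E\log F_1(W^1)-2.\tag{16}$$

The conditional laws of $W^0$ and $W^1$ differ only on $\Lambda^0\cap\Lambda^1$. Also $m^y$ is independent of $\Lambda^{1-y}$. By (9),
$$\mathrm{TV}(W^0,W^1)\le8t^2\,\mathbb E\sum_{j\in\Lambda^0\cap\Lambda^1}(m^0_j+m^1_j)\le16t^2\theta\ell=\frac{16}\ell.$$
Replacing $W^1$ by $W^0$ in (16) thus costs at most $16$. Since $F_0F_1\ge e^{-\ell}$, the right side of (16) is at least $-\ell-18$. Combining this with (14) and (15) completes the proof. $\square$

### C.3 Recovery

*Proof of Theorem 3.2(i).* Put $\ell=\frac12\log(1/\varepsilon)\ge2$, and take $L$ from Proposition C.4. Then $L\le C_0\log\log(d/\varepsilon)$.

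Draw an independent threshold $s$ uniformly from $[0,1]$. All expectations below include $s$. Put $g(x)=\mathbf 1\{\eta(x)>s\}$ and $\hat g(z)=\mathbf 1\{q(z)>s\}$. Let $F_y$ equal $e^{-\ell}$ where $\hat g=y$, and $1$ elsewhere, so that $F_0F_1=e^{-\ell}$. Define the nonnegative functions
$$D(x)=\ell+\log T_{m(x)}F_{g(x)}(x),\qquad \Phi(x)=-\log\mathcal TF_{1-g(x)}(x).$$

By Pinsker's inequality,
$$P(\hat g(Z)\ne g(X))=\mathbb E|q(Z)-\eta(X)|\le\sqrt{\varepsilon/2}\le e^{-\ell}.$$
Jensen's inequality then gives $\mathbb ED(X)\le\log2$. We also have $\log\mathcal TF_{g(x)}(x)\le D(x)-\ell+L\|m(x)\|_1$. Proposition C.4, applied for each $s$, therefore yields
$$\mathbb E\Phi(X)\le Lk+C.\tag{17}$$

Suppose $g(X^{(j)})\ne g(X)$. Let $m'$ be $m(X)$ with entry $j$ set to zero. This mask has the same output law at $X$ and at $X^{(j)}$. By (11),
$$\begin{aligned}\Phi(X^{(j)})&\ge-\log T_{m'}F_{g(X)}(X)-L\|m(X)\|_1\\&\ge\tfrac15(1-m_j(X))^2\,(\ell-D(X))-1-X_j^2-L\|m(X)\|_1.\end{aligned}$$
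Hence, in all cases,
$$\tfrac\ell5(1-m_j(X))^2\,\mathbf 1\{g(X^{(j)})\ne g(X)\}\le\Phi(X^{(j)})+D(X)+1+X_j^2+L\|m(X)\|_1.$$
The left side has expectation $\ell\Delta_j/5$. Since $X^{(j)}$ has the law of $X$, (17) bounds the expectation of the right side by $2Lk+C$. $\square$

**Remark.** The dependence on $d$ and on the tails comes from the continuous relaxation. With binary masks and $L=1$, a function on one coordinate with $\int F\,d\mu=1$ satisfies
$$\log\mathcal TF=\min(0,1+\log F)\ge\log F-(F-1).$$
Integrating one coordinate at a time gives Proposition C.4 with $L=1$ for any $\mu$. The argument above then gives $\Delta_j\le C(1+k)/\log(1/\varepsilon)$.

*Proof of Corollary 3.3.* The expected number of reported features is at most $2k$.

(a) Theorem 3.2(ii) with $\varepsilon=d^{-2}$ gives $V_d(\lambda/d)=O(r_*/d)$, so $k=O(r_*)$. The second claim is trivial for $r>r_*$. For $r\le r_*$, keeping the $r$ relevant features gives $V_d(\lambda/d)\le\lambda r/d$. Hence $k\le(1+o(1))r$, and $\mathcal E\le d^{-1/2}$ for large $d$. Now apply Theorem 3.2(i).

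(b) For $j\le r$, we have $\Delta_j=\frac12\mathbb E(1-m_j)^2$. If $r/r_*\to0$, part (a) gives $\sum_{j\le r}\mathbb E(1-m_j)=o(r)$. Since $k\le(1+o(1))r$, also $\sum_{j>r}\mathbb Em_j=o(r)$. The expected numbers of missed features and of falsely reported features are therefore both $o(r)$. If $r/r_*\to\infty$, the expected true positive rate is $O(r_*/r)$ by part (a).

(c) Apply Lemma A.2 to Link 3, with $N=d^2$ and a large constant $p$. This gives a pair with $\mathcal E\le2d^{-2}$ and $\|m\|_1=O(d^{-c})$ for some $c\in(0,1)$. Near-minimizers therefore have $\mathcal E=O(d^{-1-c})$ and $k=O(d^{-c})$. $\square$
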